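# Penalized Estimating Functions and the MM Algorithm: A Sharp Threshold for Convergence Without an Objective Function

Claude

*Autonomous unpublished manuscript*

## Abstract

Penalized estimating equations are commonly solved by a reweighted ridge, or MM, iteration whose convergence theory rests on an objective function. We ask how far a strongly monotone estimating function may depart from a gradient before the iteration fails. The departure is measured by an angle θ. Let ε be the small constant in the ridge weights, and let B ≥ 18ε bound the coefficients of the solution. For the LASSO and adaptive LASSO penalties, the iteration converges from every starting value, in every dimension, if θ < 2 arccos{B/(B + 2ε)}, which is about 4(ε/B)^{1/2}. For every larger angle, there is a linear LASSO equation obeying the same bound for which the iteration, started at the unpenalized estimate, cycles forever. The failure survives small changes in the data. We also show that cycles of period N ≥ 3 are possible exactly when θ > π/N, give a sufficient condition of the same square-root order for moderately concave penalties, and describe a change in the LASSO weights that restores convergence at all acute angles.

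**Keywords:** Cyclic monotonicity; Instrumental variables; Iteratively reweighted least squares; Local quadratic approximation; Periodic orbit; Variable selection

## 1. INTRODUCTION

Many regression estimators are defined by equations rather than by a criterion to be minimized. Fu (2003) and Johnson, Lin, and Zeng (2008) extended penalized variable selection to such estimators. Given an estimating function $U(\beta)$ for a $d$-vector $\beta$, Johnson et al. studied

$$U^P(\beta)=U(\beta)-nq_\lambda(|\beta|)\,\mathrm{sgn}(\beta), \tag{1}$$

where $U$ need not be the derivative of anything. To solve $U^P(\beta)=0$, they adapted the local quadratic approximation of Fan and Li (2001) and the MM algorithm of Hunter and Li (2005). At each step the penalty is replaced by a ridge penalty with weights $q_\lambda(|\beta_j|)/(\epsilon+|\beta_j|)$ evaluated at the current estimate, with $\epsilon=10^{-6}$.

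An MM algorithm works because every step improves an objective function, and the point of (1) is that there may be none. The convergence theorems of Hunter and Li (2005) and Schifano, Strawderman, and Wells (2010) assume an objective function, as does the analysis of the related Kačanov iteration by Heid and Wihler (2021). Yang, Gu, Zhao, and Fan (2021) observed that convergence had never been established for penalized estimating equations, and they recommended proximal algorithms instead. Straszak and Vishnoi (2016) showed that reweighted least squares can miss the solution of a basis pursuit problem, but there a coefficient is absorbed at 0, which $\epsilon$ is designed to prevent. We know of no result on how much of the gradient structure the algorithm needs.

In this article we determine that amount for the LASSO and adaptive LASSO (ALASSO) penalties and strongly monotone estimating functions. The answer depends on the one constant that appears to be a numerical detail. If the coefficients of the solution are bounded by $B\ge18\epsilon$, then the tolerable departure from a gradient is the angle $2\arccos\{B/(B+2\epsilon)\}$. It involves neither the dimension, the condition number, nor $\lambda$. For $B=1$ and $\epsilon=10^{-6}$ it is less than a quarter of a degree.

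Section 2 defines the algorithm and the angle. Section 3 contains the convergence theorems and their converses. Section 4 gives a modified algorithm, and Section 5 gives a well-conditioned example of failure with three predictors. Section 6 discusses limitations. Proofs are in the Appendixes.

## 2. THE ALGORITHM

### 2.1 General Setting

Write $F=-n^{-1}U$, and let $q_j$ be the derivative of the penalty on the $j$th coefficient. Fix $\epsilon>0$, and define

$$\sigma_j(t)=\frac{q_j(|t|)}{\epsilon+|t|},\qquad \Sigma(\beta)=\mathrm{diag}\{\sigma_1(\beta_1),\ldots,\sigma_d(\beta_d)\}.$$

The algorithm of Johnson et al. (2008, sec. 4) for general estimating functions minimizes $\|F(\beta)+\Sigma(\beta^{(k)})\beta\|$ over $\beta$. Under our conditions the minimum is 0, so that

$$F(\beta^{(k+1)})+\Sigma(\beta^{(k)})\beta^{(k+1)}=0. \tag{2}$$

The recommended starting value is the root of $F$. The fixed points of (2) are the roots $\hat\beta$ of the perturbed equation

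$$F(\beta)+\Sigma(\beta)\beta=0. \tag{3}$$

### 2.2 Application to Linear Estimating Functions

Suppose that $F(\beta)=A\beta-b$. Then (2) becomes

$$\beta^{(k+1)}=T(\beta^{(k)}),\qquad T(\beta)=\{A+\Sigma(\beta)\}^{-1}b,$$

which is also the Newton–Raphson form of the algorithm (Yang et al. 2021, sec. 6.1). An important case is regression of $Y_i$ on $\mathbf x_i$ with instruments $\mathbf z_i$ of the same dimension, for which

$$A=n^{-1}\sum_{i=1}^n\mathbf z_i\mathbf x_i^T,\qquad b=n^{-1}\sum_{i=1}^n\mathbf z_iY_i. \tag{4}$$

We call $A$ positive definite if its symmetric part $S$ is. Its *angle* is then

$$\alpha(A)=\arctan\|S^{-1/2}(A-S)S^{-1/2}\|=\max_{u\in\mathbb C^d,\ u\ne0}|\arg(u^*Au)|.$$

The angle is 0 exactly when $F$ is a gradient.

A *trap of length* $N\ge2$ is a family of disjoint nonempty compact convex sets $K_1,\ldots,K_N$ such that $T$ maps $K_{k-1}$ into the interior of $K_k$, with indices taken modulo $N$. An orbit that enters a trap visits its sets in turn forever and cannot converge. By the Brouwer theorem, a trap contains an orbit of least period $N$. We say that the algorithm is *trapped* if $A^{-1}b$ lies in the interior of one of the sets. This property persists under small perturbations of $(A,b)$.

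## 3. CONVERGENCE RESULTS

Write $\|u\|_H^2=u^THu$. We use two conditions.

**C.1.** There are a symmetric positive definite $H$ and an angle $\theta\in[0,\pi/2)$ such that $F=\nabla\Phi+G$, where $\Phi$ is differentiable, $\Phi(\beta)-\|\beta\|_H^2/2$ is convex, and
$$\|G(\beta)-G(\beta')\|_{H^{-1}}\le\sin\theta\,\|\beta-\beta'\|_H\quad\text{for all }\beta,\beta'.$$

**C.2.** Each $q_j$ is nonnegative, nonincreasing, and Lipschitz with constant $\mu$ on $[0,\infty)$. We set $\gamma=\mu/\lambda_{\min}(H)$.

**Remark 1.** Condition C.1 says that $F$ is within relative distance $\sin\theta$ of a gradient. A linear $F$ with positive definite $A$ satisfies it with $\theta=\alpha(A)$. To see this, take $H=S/\cos^2\theta$ and $G(\beta)=(A-H)\beta$. The matrix $H^{-1/2}(A-H)H^{-1/2}$ is $-\sin^2\theta\,I$ plus a skew-symmetric matrix of norm $\sin\theta\cos\theta$, so its norm is $\sin\theta$.

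**Remark 2.** Condition C.2 holds with $\mu=0$ for the LASSO and ALASSO, where $q_j\equiv\lambda_j\ge0$. It holds with $\mu=1/(a-1)$ for the smoothly clipped absolute deviation (SCAD) penalty and with $\mu=2$ for hard thresholding. Under C.1, $F$ is continuous and

$$(\beta-\beta')^T\{F(\beta)-F(\beta')\}\ge(1-\sin\theta)\|\beta-\beta'\|_H^2, \tag{5}$$

so every step (2) has a unique solution. The function $t\sigma_j(t)$ has slope at least $-\mu$. Thus (3) has a unique root $\hat\beta$ whenever $\gamma+\sin\theta<1$.

Our main result is the following.

**Theorem 1.** Let $B\ge18\epsilon$, and define

$$\theta^*=2\arccos\frac{B}{B+2\epsilon}.$$

a. Suppose that $q_j\equiv\lambda_j\ge0$, that C.1 holds with $\theta<\theta^*$, and that $\|\hat\beta\|_\infty\le B$. Then the iteration (2) converges to $\hat\beta$ from every starting value.

b. Let $\theta^*<\theta<\pi/2$ and $q_j\equiv\lambda>0$. There exist a dimension $d$, a positive definite $A$ with $\alpha(A)<\theta$, and a vector $b$ such that $\|\hat\beta\|_\infty<B$ and the algorithm is trapped.

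Note that $\theta^*\sim4(\epsilon/B)^{1/2}$ as $\epsilon/B\to0$. Part a allows nonlinear estimating functions, whereas part b needs only linear ones. For concave penalties we have a sufficient condition of the same order.

**Theorem 2.** Assume C.1 and C.2. Suppose that $B\ge\epsilon$,

$$\sin\theta<(1-\gamma)\frac{\{\epsilon(2B+\epsilon)\}^{1/2}}{B+\epsilon},$$

and $\|\hat\beta\|_\infty\le B$. Then (2) converges to $\hat\beta$ from every starting value.

**Remark 3.** For fixed $B/\epsilon$ and $\lambda$, the trap and the root in Theorem 1b are proportional to $\epsilon$, and $A$ is proportional to $\lambda/\epsilon$. The SCAD derivative equals $\lambda$ on $[0,\lambda]$. Hence the same examples defeat the SCAD iteration when $\epsilon/\lambda$ is small enough, and they then have $\gamma$ near 0. The order $(\epsilon/B)^{1/2}$ in Theorem 2 therefore cannot be improved in general.

The next theorem shows that failure at a small angle must involve a long cycle.

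**Theorem 3.**

a. Assume C.1 and C.2, with no restriction on $\gamma$. If $N\ge2$ and $\theta\le\pi/N$, then every $N$-periodic orbit of (2) is constant.

b. Let $N\ge3$, $\pi/N<\theta<\pi/2$, and $q_j\equiv\lambda>0$. For every $\epsilon>0$, there is a linear estimating function, with $A$ positive definite and $\alpha(A)<\theta$, for which the algorithm is trapped in a trap of length $N$.

**Remark 4.** Part a rests on the classical relation between the angle $\pi/N$ and $N$-cyclic monotonicity (Asplund 1970). Part b shows that this obstruction is the only one. The proofs of Theorems 1a and 2 test the equation against a shifted difference of errors, a device from the theory of integral quadratic constraints (see Lessard, Recht, and Packard 2016). Counterexamples built on roots of unity were used for the heavy-ball method by Goujaud, Taylor, and Dieuleveut (2023).

Sampling error alone makes (4) nonsymmetric, even when its expectation is symmetric. This happens, for example, when $\mathbf x_i$ and $\mathbf z_i$ are replicate measurements of the same predictors with independent errors.

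**Corollary 1.** Let $(A,b)$ be given by (4), with $d$ fixed and independent, identically distributed observations such that $\mathbf z\mathbf x^T$ and $\mathbf zY$ have finite second moments.

a. Suppose that $E(\mathbf z\mathbf x^T)$ is symmetric and positive definite and that $\epsilon=\epsilon_n$ satisfies $n\epsilon_n\to\infty$. With probability tending to 1, the iteration converges from every starting value for all LASSO and ALASSO weights.

b. Fix $\lambda,\epsilon,\theta>0$. For some $d$, there is a correctly specified Gaussian instrumental-variable model, with $E(\mathbf z\mathbf x^T)$ positive definite and of angle less than $\theta$, in which the LASSO iteration started at the unpenalized estimate converges with probability tending to 0.

## 4. IMPLEMENTATION

Theorem 1 suggests increasing $\epsilon$, but this moves the root of (3). An alternative is to keep the ridge step and change how its weights are updated. Suppose that $q_j\equiv\lambda_j>0$, and write $\Lambda=\mathrm{diag}(\lambda_j)$. Starting from any positive $w_1,\ldots,w_d$, repeat the following steps:

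1. Solve $F(\beta)+\mathrm{diag}(\lambda_j/w_j)\beta=0$.
2. Set $r_j=|\beta_j|/w_j$ and $h=1/\max(1,\max_jr_j-1)$.
3. Replace $w_j$ by $w_j\exp\{h(r_j-1)\}$.

The ordinary update with $\epsilon=0$ would replace $w_j$ by $w_jr_j$. The two agree to first order when all of the $r_j$ are near 1. The new rule, however, never divides a weight by more than $e$, and it needs no $\epsilon$.

**Proposition 1.** Under C.1, with any $\theta<\pi/2$, the vectors produced in step 1 converge to the unique solution $\beta^\dagger$ of the unperturbed equation $0\in F(\beta)+\Lambda\,\partial\|\beta\|_1$.

Splitting methods also solve such equations (Lions and Mercier 1979; Yang et al. 2021). The purpose of Proposition 1 is to show that existing ridge-based programs need only a small change. Its proof uses the Lotka–Volterra Lyapunov function of Goh (1977). Straszak and Vishnoi (2016) studied a related damping when an objective function exists.

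## 5. AN EXAMPLE WITH THREE PREDICTORS

The examples behind Theorem 1b are large and ill conditioned. At wider angles neither feature is needed. Take $\epsilon=10^{-6}$, $q_j\equiv1+\epsilon$, and

$$A=\begin{pmatrix}2&3&0\\0&2&3\\3&0&2\end{pmatrix},\qquad b=\begin{pmatrix}3\\3\\3\end{pmatrix}. \tag{6}$$

The matrix is positive definite, with angle about 79 degrees and condition number $5/\sqrt7<2$. The unique root of (3) is close to $(.4,.4,.4)^T$. Define

$$W_j=\{\beta\in[0,1]^3:\ \beta_j\ge3/4,\ \beta_{j+1}\le1/6,\ \beta_{j+2}\le3\epsilon\},$$

with indices modulo 3.

**Proposition 2.** For (6), every orbit that starts in $W_1$, such as that of $(1,0,0)^T$, visits $W_1,W_2,W_3,W_1,\ldots$ indefinitely.

Thus all three predictors belong in the fit, yet the algorithm favors each in turn and never settles. The mechanism is the cyclic competition described by May and Leonard (1975). This example uses a warm start from a one-predictor fit, not the unpenalized estimate.

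## 6. REMARKS

With $\epsilon$ fixed and the solution bounded, an MM iteration for the LASSO tolerates a definite departure from a gradient, and Theorem 1 identifies it. No positive tolerance holds uniformly as $\epsilon/B\to0$.

The threshold is a worst case over all dimensions, and a particular problem may converge at a much larger angle. We have not settled the boundary case $\theta=\theta^*$, the sharp constant for concave penalties, or the threshold in a fixed dimension. Condition C.1 is global and implies continuity, so it does not cover the Buckley–James estimating function.

## References

Asplund E. Positivity of Duality Mappings. Bulletin of the American Mathematical Society 1967;73:200–203; and A Monotone Convergence Theorem for Sequences of Nonlinear Mappings. Proceedings of Symposia in Pure Mathematics 1970;18(1):1–9.

Fan J, Li R. Variable Selection via Nonconcave Penalized Likelihood and Its Oracle Properties. Journal of the American Statistical Association 2001;96:1348–1360.

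Fu WJ. Penalized Estimating Equations. Biometrics 2003;59:126–132.

Goh BS. Global Stability in Many-Species Systems. The American Naturalist 1977;111:135–143.

Goujaud B, Taylor A, Dieuleveut A. Provable Non-Accelerations of the Heavy-Ball Method. 2023. arXiv:2307.11291.

Heid P, Wihler TP. A Modified Kačanov Iteration Scheme With Application to Quasilinear Diffusion Models. 2021. arXiv:2101.10137.

Hunter DR, Li R. Variable Selection Using MM Algorithms. The Annals of Statistics 2005;33:1617–1642.

Johnson BA, Lin DY, Zeng D. Penalized Estimating Functions and Variable Selection in Semiparametric Regression Models. Journal of the American Statistical Association 2008;103:672–680.

Lessard L, Recht B, Packard A. Analysis and Design of Optimization Algorithms via Integral Quadratic Constraints. SIAM Journal on Optimization 2016;26:57–95.

Lions PL, Mercier B. Splitting Algorithms for the Sum of Two Nonlinear Operators. SIAM Journal on Numerical Analysis 1979;16:964–979.

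May RM, Leonard WJ. Nonlinear Aspects of Competition Between Three Species. SIAM Journal on Applied Mathematics 1975;29:243–253.

Schifano ED, Strawderman RL, Wells MT. Majorization-Minimization Algorithms for Nonsmoothly Penalized Objective Functions. Electronic Journal of Statistics 2010;4:1258–1299.

Straszak D, Vishnoi NK. IRLS and Slime Mold: Equivalence and Convergence. 2016. arXiv:1601.02712.

Yang Y, Gu Y, Zhao Y, Fan J. Flexible Regularized Estimating Equations: Some New Perspectives. 2021. arXiv:2110.11074.

## APPENDIX A: PROOFS OF THEOREMS 1a, 2, AND 3a

Replacing $F(\cdot)$ by $F(\epsilon\,\cdot)/\epsilon$ and $q_j(\cdot)$ by $q_j(\epsilon\,\cdot)/\epsilon$ preserves $\theta$ and $\gamma$. We may therefore take $\epsilon=1$ and replace $B$ by $R=B/\epsilon$. Unless limits are shown, sums run over one period of a periodic sequence.

### A.1 Two Scalar Inequalities

**Lemma A.1.** Let $R\ge18$, $c=R/(R+2)$, and $\rho=2c^2-1$. For every periodic real sequence $(p_k)$ and every $|r|\le R$,

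$$\sum_k\left(\frac{p_k}{1+|p_{k-1}|}-\frac r{1+|r|}\right)\{p_k-r-\rho(p_{k-1}-r)\}\ge0.$$

*Proof.* By symmetry, assume that $r\ge0$. Put $\eta=1-\rho$ and $\hat z=r/(1+r)$. Because $c\ge.9$, we have $\eta\le.38<\rho$. By periodicity, the sum equals

$$\sum_k\left\{\frac{p_k(p_k-\rho p_{k-1}-\eta r)}{1+|p_{k-1}|}-\eta\hat z(p_k-r)\right\}.$$

This does not increase when every $p_k$ is replaced by $|p_k|$, so we assume that $p_k\ge0$. The summand is then $\ell(p_{k-1},p_k)$, where

$$\ell(x,y)=\frac{y(y-\nu)}{1+x}-\kappa y+\eta r\hat z,\qquad\nu=\eta r-\rho,\qquad\kappa=\rho+\eta\hat z\in[\rho,1].$$

*Step 1: removing large values.* We bound $\sum\ell(p_{\pi(k)},p_k)$ from below over all permutations $\pi$ of a period. By the rearrangement inequality, the minimum pairs larger values of $y(y-\nu)$ with larger values of $x$. The function $y(y-\nu)$ is nonpositive on $[0,\nu]$, and it is nonnegative and increasing on $[\max(\nu,0),\infty)$. Hence some minimizing permutation fixes every $k$ with $p_k\ge\nu$. These indices contribute

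$$\ell(y,y)=\eta\{y/(1+y)-\hat z\}(y-r)\ge0.$$

It remains to treat $\nu>0$ and an arbitrary permutation of values in $[0,\nu]$.

*Step 2: reduction to $r=R$.* Direct calculation gives $\kappa=1-\eta^2/(1+\nu)$ and $\eta r\hat z-\kappa\nu=\rho^2$. Thus, for $X,Y\in[0,1]$,

$$\ell(\nu X,\nu Y)=\rho^2-\nu(1-Y)\left(\frac{\nu Y}{1+\nu X}-1\right)-\frac{\eta^2\nu}{1+\nu}(1-Y).$$

Suppose that the average of this expression over some pairs $(X,Y)$ is negative. The last term is at most $\eta^2<\rho^2$ in size, so the average of $(1-Y)\{\nu Y/(1+\nu X)-1\}$ is positive. That average is nondecreasing in $\nu$. Increasing $r$ to $R$, with the pairs $(X,Y)$ held fixed, therefore keeps the average of $\ell$ negative. So it suffices to treat $r=R$, for which

$$\nu+\kappa=\eta(r+\hat z)=8c,\qquad\eta r\hat z=8c^2. \tag{A.1}$$

*Step 3: a telescoping bound.* Put $t=7c/2$ and

$$V(x)=\frac{8c^2(t-x)_+}{t(1+x)}.$$

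We show that $\ell(x,y)+V(x)\ge V(y)$ for $x,y\in[0,\nu]$; summing over the permutation then completes the proof. The left side is nondecreasing in $x\ge t$, and on $[0,t]$ it is affine in $1/(1+x)$. It is enough to check $x=0$ and $x=t$.

At $x=0$, the left side is $(4c-y)^2$ by (A.1). This suffices for $y\ge t$. For $y<t$, we have $V(y)=(16c/7)(t-y)/(1+y)$. If $y\ge1/7$, then
$$V(y)\le2c(t-y)\le(t-y+c/2)^2=(4c-y)^2.$$
If $y<1/7$, then $(4c-y)^2\ge3c(t-y)\ge V(y)$.

At $x=t$, the left side is $8c^2-y(m-y)/(1+t)$, where $m=8c+\kappa t\le11.5c$. Because

$$y(m-y)\le m^2/4\le33.07c^2\le8c^2(1+t), \tag{A.2}$$

it is nonnegative, which suffices for $y\ge t$. For $y<t$, write $V(y)=8c^2-8c^2y(1+t)/\{t(1+y)\}$. The required inequality then follows from

$$t(1+y)(m-y)\le8c^2(1+t)^2.$$

The left side increases on $[0,t]$, because $m-1\ge7c=2t$. At $y=t$ the inequality follows from (A.2). ∎

Now let $q$ satisfy C.2, put $\sigma(x)=q(|x|)/(1+|x|)$, and write $\Delta_k=p_k-p_{k-1}$. Because $\sigma$ is nonincreasing in $|x|$, we have the usual majorization inequality
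$$\sigma(x)(y^2-x^2)/2\ge\int_{|x|}^{|y|}s\sigma(s)\,ds.$$
The integrals cancel over a period, so

$$\sum\sigma(p_{k-1})p_k\Delta_k\ge\frac12\sum\sigma(p_{k-1})\Delta_k^2. \tag{A.3}$$

**Lemma A.2.** Let $R\ge1$, $\rho=R/(R+1)$, and $|r|\le R$. For a periodic sequence $(p_k)$, put $e_k=p_k-r$ and $u_k=e_k-\rho e_{k-1}$. Then

$$\sum\{\sigma(p_{k-1})p_k-\sigma(r)r\}u_k\ge-\mu\sum e_ku_k.$$

*Proof.* Put $\eta=1/(R+1)$ and $\psi(x)=\sigma(x)(x-r)$. Because $u_k=\Delta_k+\eta e_{k-1}$, the left side equals

$$\sum\sigma(p_{k-1})p_k\Delta_k+\eta\sum\{\sigma(p_{k-1})p_{k-1}-\sigma(r)r\}e_{k-1}+\eta\sum\psi(p_{k-1})\Delta_k.$$

The first sum is bounded by (A.3). The second term is at least $-\eta\mu\sum e_k^2$ by Remark 2. For the third, note that
$$|\sigma(y)-\sigma(x)|\le\frac{\{\mu+\sigma(x)\}|y-x|}{1+|y|},\qquad|y-r|\le R(1+|y|).$$
These give $|\psi(y)-\psi(x)|\le\{R\mu+(R+1)\sigma(x)\}|y-x|$. Comparing $\psi(p_{k-1})\Delta_k$ with the integral of $\psi$ from $p_{k-1}$ to $p_k$, we obtain

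$$\sum\psi(p_{k-1})\Delta_k\ge-\frac12\sum\{R\mu+(R+1)\sigma(p_{k-1})\}\Delta_k^2.$$

The terms involving $\sigma$ cancel. What remains is $-\mu\{\eta\sum e_k^2+(\rho/2)\sum\Delta_k^2\}$, which equals $-\mu\sum e_ku_k$. ∎

### A.2 Proofs of Theorems 1a and 2

Equation (2) gives $\beta^{(k)T}F(\beta^{(k)})\le0$ for $k\ge1$, so the iterates are bounded by (5). Fix $K$, and extend $\beta^{(1)},\ldots,\beta^{(K)}$ to a $K$-periodic sequence of vectors $\beta_k$. Put $e_k=\beta_k-\hat\beta$ and $u_k=e_k-\rho e_{k-1}$, where $\rho$ is as in Lemma A.1 for Theorem 1a and as in Lemma A.2 for Theorem 2. Define

$$P=\sum u_k^T\{F(\beta_k)-F(\hat\beta)\},\qquad Q=\sum u_k^T\{\Sigma(\beta_{k-1})\beta_k-\Sigma(\hat\beta)\hat\beta\}.$$

By (2) and (3), all terms of $P+Q$ vanish except the one that closes the cycle. Hence $P+Q$ is bounded uniformly in $K$.

Let $D$ be the convex function $\Phi-\|\cdot\|_H^2/2$ minus its tangent plane at $\hat\beta$. Then $D\ge0$, $D(\hat\beta)=0$, and

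$$u_k^T\nabla D(\beta_k)\ge D(\beta_k)-D(\hat\beta+\rho e_{k-1})\ge D(\beta_k)-\rho D(\beta_{k-1}).$$

The sum of the right sides is nonnegative. Condition C.1 therefore gives

$$P\ge\sum e_k^THu_k-\sin\theta\sum\|e_k\|_H\|u_k\|_H.$$

For every symmetric $H$, periodicity gives

$$\sum e_k^THu_k=\frac12\sum\{(1-\rho^2)e_k^THe_k+u_k^THu_k\}. \tag{A.4}$$

In Theorem 1a, we have $\gamma=0$, and $Q\ge0$ by Lemma A.1. In Theorem 2, Lemma A.2 and (A.4) give $Q\ge-\mu\sum e_k^Tu_k\ge-\gamma\sum e_k^THu_k$. In both cases, we apply (A.4) and minimize over $\|u_k\|_H$ to obtain

$$P+Q\ge\frac{1-\gamma}2\left\{1-\rho^2-\frac{\sin^2\theta}{(1-\gamma)^2}\right\}\sum_{k=1}^K\|\beta^{(k)}-\hat\beta\|_H^2.$$

In Theorem 1a, $\rho=\cos\theta^*$. In Theorem 2, $1-\rho^2=(2R+1)/(R+1)^2$. The coefficient is thus positive in both cases. Letting $K\to\infty$ shows that the squared errors are summable. ∎

### A.3 Proof of Theorem 3a

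Let $(\beta_k)$ be an $N$-periodic orbit with mean $\bar\beta$ and increments $\Delta_k$. Strong convexity gives $\sum\Delta_k^T\nabla\Phi(\beta_k)\ge\sum\|\Delta_k\|_H^2/2$. The discrete Fourier transform gives
$$\sum\|\Delta_k\|_H^2\ge4\sin^2(\pi/N)\sum\|\beta_k-\bar\beta\|_H^2.$$
We may subtract $G(\bar\beta)$ from $G(\beta_k)$, because the increments sum to 0. The Cauchy–Schwarz inequality then yields

$$\sum\Delta_k^TF(\beta_k)\ge\frac12\left\{1-\frac{\sin\theta}{\sin(\pi/N)}\right\}\sum\|\Delta_k\|_H^2\ge0.$$

By (2) and (A.3), the left side is at most $-\sum\Delta_k^T\Sigma(\beta_{k-1})\Delta_k/2$. Hence a coordinate whose ridge weight is positive at some step does not move at that step, and so it never moves. Every other coordinate has weight 0 throughout. Thus $\Sigma(\beta_k)$ is constant, and by uniqueness in (2), so is $\beta_k$. ∎

## APPENDIX B: PROOFS OF THEOREMS 1b AND 3b

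It suffices to take $\lambda=\epsilon=1$. The general case follows on multiplying $A$ by $\lambda/\epsilon$ and $b$ by $\lambda$, which multiplies all iterates by $\epsilon$. Let $\mathbf e_1,\ldots,\mathbf e_N$ be the canonical basis of $\mathbb R^N$, with indices modulo $N\ge3$.

### B.1 Realizing a Cycle

**Lemma B.1.** Let $M$ be a positive definite $N\times N$ matrix with $\alpha(M)<\theta$. Let $L_i(t)=a_i+v_i^Tt$ be finitely many affine functions on $\mathbb R^N$, possibly none, such that $L_i(\mathbf e_{k-1})L_i(\mathbf e_k)=0$ for all $i$ and $k$. Define

$$f_k=\sum_iv_i\left\{\frac{L_i(\mathbf e_k)}{1+|L_i(\mathbf e_{k-1})|}-\frac{a_i}{1+|a_i|}\right\},\qquad g_k=-M\mathbf e_k-f_k.$$

Suppose that $g_k^T(\mathbf e_k-\mathbf e_{k-1})>0$ for all $k$. Then there is a pair $(A,b)$, with $A$ positive definite and $\alpha(A)<\theta$, for which the algorithm is trapped in a trap of length $N$. If, in addition, $g_k^T\mathbf e_{k-1}=0$ for all $k$, and $R>0$ exceeds every $|a_i|$, then we may require that $\|\hat\beta\|_\infty<R$.

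*Proof.* Perturb the entries of $M$ other than those in positions $(k-1,k)$. In this way we may assume that the $g_k$ are linearly independent and that $g_k^T(\mathbf e_l-\mathbf e_{k-1})\ne0$ for $l\ne k-1$.

*Step 1: an attracting cycle in $\mathbb R^N$.* For small $\delta>0$, define

$$\zeta(x,y)=\frac12\left(\frac{y+\delta}{1+|x+\delta|}+\frac{y-\delta}{1+|x-\delta|}\right).$$

Give each of the original functions weight $w_i=1$, and put $h=\sum_iv_i\zeta(a_i,a_i)$. Then add the $N$ functions $g_k^T(t-\mathbf e_{k-1})/\delta$. Give the $k$th of them a positive rational weight whose ratio to $\delta^2$ tends to $1/\{g_k^T(\mathbf e_k-\mathbf e_{k-1})\}$ as $\delta\to0$. We retain the notation $L_i,v_i,w_i$ for the enlarged list. Consider the map $t\mapsto t^+$ defined by

$$M_\delta t^+-h+\sum_iw_iv_i\,\zeta\{L_i(t),L_i(t^+)\}=0. \tag{B.1}$$

Here $M_\delta$ is defined, column by column, by requiring (B.1) to hold at $(t,t^+)=(\mathbf e_{k-1},\mathbf e_k)$.

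At this pair, the $k$th new function contributes $g_k+o(1)$ to the sum, because $\zeta(0,y)=y/(1+\delta)$. Each other new function has $|L_i(t)|$ of exact order $1/\delta$ and $L_i(t^+)=O(1/\delta)$, so it contributes $O(\delta)$. The original functions, together with $-h$, contribute $f_k+o(1)$. Hence $M_\delta\to M$. For small $\delta$, therefore, $M_\delta$ is positive definite, its angle is less than $\theta$, and (B.1) determines $t^+$ uniquely.

The map is smooth near each $\mathbf e_{k-1}$, with Jacobian

$$-\Big(M_\delta+\sum_iw_i\zeta_yv_iv_i^T\Big)^{-1}\sum_iw_i\zeta_xv_iv_i^T,$$

where subscripts on $\zeta$ denote partial derivatives. The inverse is bounded because $\zeta_y>0$, and every $w_iv_iv_i^T$ is bounded. Three cases occur for the arguments $(x,y)$ of $\zeta$:

- If $x=0$, then $\zeta_x=-\delta/(1+\delta)^2$.
- If $x$ is fixed and nonzero, then $y=0$ by hypothesis, and $\zeta_x=O(\delta)$.
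- If $|x|$ has exact order $1/\delta$, then $y=O(1/\delta)$, and $\zeta_x=O(\delta)$.

The Jacobian is thus $O(\delta)$. We fix a small $\delta$. Sufficiently small closed balls of a common radius $\varrho$ about the $\mathbf e_k$ then form a trap for (B.1).

The map (B.1) has at most one fixed point, because $\zeta(y,y)$ is increasing and $M_\delta$ is positive definite. Under the additional hypothesis, the new functions vanish at $t=0$, so $t=0$ is that fixed point.

*Step 2: turning the affine functions into coefficients.* Choose an integer $Q\ge1$ such that every $Qw_i$ is an integer. List each of $L_i(t)+\delta$ and $L_i(t)-\delta$ exactly $Qw_i$ times, forming a vector $\beta(t)=a+Vt$. The matrix $V$ has rank $N$. Equation (B.1) becomes

$$2Q(M_\delta t^+-h)+V^T\Sigma(\beta)\beta(t^+)=0 \tag{B.2}$$

with $\beta=\beta(t)$. For an arbitrary $\beta$, let $t^+$ solve (B.2), and set $T_\infty(\beta)=\beta(t^+)$. This map is continuous.

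Let $W=(V^TV)^{-1}V^T$ and $\Pi=I-VW$. The sets

$$K_k=\{\beta:\ \|W(\beta-a)-\mathbf e_k\|\le\varrho,\ \|\Pi(\beta-a)\|\le\varrho'\}$$

form a trap for $T_\infty$ when $\varrho'>0$ is small. For $J\ge1$, define

$$A_J=2QW^TM_\delta W+J\Pi,\qquad b_J=A_Ja+2QW^Th.$$

Then $A_J$ is positive definite and $\alpha(A_J)\le\alpha(M_\delta)$. Write one step of the corresponding algorithm as $T_J(\beta)=a+u$, so that

$$A_Ju-2QW^Th+\Sigma(\beta)(a+u)=0.$$

Because $0\le\Sigma(\beta)\le I$, the vector $u$ is bounded uniformly in $\beta$ and $J$. Multiplication by $\Pi$ gives $\Pi u=O(1/J)$. Multiplication by $V^T$ shows that $Wu$ solves (B.2) up to $O(1/J)$. Hence $T_J\to T_\infty$ uniformly, and the $K_k$ form a trap for $T_J$ when $J$ is large.

The fixed points of $T_J$ are bounded, and each of their limit points is fixed by $T_\infty$. Under the additional hypothesis, they therefore converge to $\beta(0)$, whose coordinates are $\pm\delta$ and the original $a_i\pm\delta$. We may thus assume that $\|\hat\beta\|_\infty<R$ in that case. Fix a large $J$, and drop it from the notation.

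*Step 3: placing the starting value in the trap.* Choose an interior point $\beta^\circ$ of $K_1$, and put $g=\beta^\circ-A^{-1}b$. For $\tau>0$, add one coefficient by defining

$$C=\begin{pmatrix}I&-\tau g\\0&1\end{pmatrix},\qquad A'=C^T\begin{pmatrix}A&0\\0&\tau^2\end{pmatrix}C,\qquad b'=C^T\begin{pmatrix}b\\\tau\end{pmatrix}.$$

Then $A'$ is positive definite and $\alpha(A')=\alpha(A)$. Use the coordinates $(\beta,s)$, where $s$ is $\tau$ times the new coefficient. The unpenalized root is $(\beta^\circ,1)$, and one step of the algorithm solves

$$A(\beta^+-gs^+)-b+\Sigma(\beta)\beta^+=0,$$
$$-g^T\{A(\beta^+-gs^+)-b\}+s^+-1+\frac{s^+}{\tau(\tau+|s|)}=0.$$

The matrix of this system is a fixed positive definite matrix plus a nonnegative diagonal one. Hence $(\beta^+,s^+)$ is bounded uniformly in $(\beta,s,\tau)$. The second equation then gives $s^+=O\{\tau(\tau+|s|)\}$, and the first gives $\beta^+=T(\beta)+O(|s^+|)$.

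For small $\tau$, the sets $K_k\times[-2,2]$ therefore form a trap, and $(\beta^\circ,1)$ is interior to the first of them. At the root of (3), we have $|s|/(\tau+|s|)=O(\tau)$. Thus the new coefficient $s/\tau$ tends to 0, and the other coefficients tend to the previous $\hat\beta$. The bound on the root is preserved. ∎

### B.2 Choice of the Matrices

For angles $\omega$ and $0\le\phi<\pi/2$, the matrix with $(l,k)$ entry $\cos\{(k-l)\omega-\phi\}$ equals $X^TOX$. Here $X$ has columns $(\cos k\omega,\sin k\omega)^T$, and $O$ is the plane rotation by $-\phi$. Adding a positive multiple of the identity produces a positive definite matrix of angle at most $\phi$.

*Proof of Theorem 3b.* Use no affine functions. Choose $\pi/N<\phi<\theta$, and set
$$M_{lk}=\xi I(l=k)+\cos\{2\pi(k-l)/N-\phi\}.$$
Then
$$g_k^T(\mathbf e_k-\mathbf e_{k-1})=\cos(2\pi/N-\phi)-\cos\phi-\xi,$$
which is positive for small $\xi>0$. Lemma B.1 applies. ∎

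*Proof of Theorem 1b.* Let $R=B/\epsilon$. Choose $r<R$ so close to $R$ that $c=r/(r+2)$ and $\rho=2c^2-1$ satisfy $\rho>\cos\theta$. Choose a rational multiple $\omega$ of $2\pi$ with $\arccos\rho<\omega<\theta$, and an even $N\ge4$ with $N\omega\in2\pi\mathbb Z$.

Define two affine functions by $L_1(0)=L_2(0)=r$ and

$$\{L_1(\mathbf e_k),L_2(\mathbf e_k)\}=\begin{cases}\{4c,0\},&k\text{ even},\\\{0,4c\},&k\text{ odd},\end{cases}$$

in that order. At each step, one of them moves from 0 to $4c$ and the other moves back. With $\hat z=r/(1+r)$, put $E=4c(r+\hat z)-2r\hat z$. The identities (A.1) hold for the present $r$, $c$, and $\eta=1-\rho$, and they give $E=16c^2/(1-\rho)$. Consequently,

$$f_k^T\mathbf e_{k-1}=-(4c-\hat z)r-\hat z(4c-r)=-E,$$
$$f_k^T\mathbf e_k=(4c-\hat z)(4c-r)+\hat zr=16c^2-E=-\rho E.$$

Set $M_{lk}=\xi I(l=k)+E\cos\{(k-l-1)\omega\}$, whose angle is at most $\omega$. Then

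$$g_k^T\mathbf e_{k-1}=0,\qquad g_k^T\mathbf e_k=E(\rho-\cos\omega)-\xi>0$$

for small $\xi>0$. Both conclusions of Lemma B.1 apply. ∎

## APPENDIX C: PROOFS OF THE REMAINING RESULTS

*Proof of Corollary 1.* In part a, the central limit theorem gives $\alpha(A)=O_p(n^{-1/2})$. For all choices of weights, $\hat\beta^TA\hat\beta\le b^T\hat\beta$, so $\|\hat\beta\|_\infty\le\|b\|/\lambda_{\min}(S)=O_p(1)$. Let $B$ be the larger of this bound and $18\epsilon_n$. Then

$$\theta^*\ge2\sin(\theta^*/2)\ge3.6(\epsilon_n/B)^{1/2},$$

so $n^{1/2}\theta^*\to\infty$ in probability. Theorem 1a applies.

For part b, take a pair $(A_0,b_0)$ from Theorem 3b, with $N$ large. Let $\mathbf z$ be standard normal, $\mathbf x=A_0^T\mathbf z+\mathbf v$, and $Y=\mathbf x^TA_0^{-1}b_0+e$, where $(\mathbf v,e)$ is centered normal and independent of $\mathbf z$. Then (4) converges to $(A_0,b_0)$, and being trapped is an open property. ∎

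*Proof of Proposition 1.* The solution $\beta^\dagger$ exists and is unique by (5). Write $F(\beta^\dagger)=-\Lambda z^\dagger$, with $z^\dagger\in\partial\|\beta^\dagger\|_1$, and put $z_j=\beta_j/w_j$. As in Appendix A.2, the vectors from step 1 are bounded. Hence $r_j=|F_j(\beta)|/\lambda_j$ is bounded, and $h$ is bounded away from 0.

The function $\mathcal V(w)=\sum_j\lambda_j(w_j-|\beta_j^\dagger|\log w_j)$ is bounded below. We have $e^x-1\le x+x^2$ for $x\le1$, and $h\le1$. It follows that $\exp\{h(r_j-1)\}-1\le hr_j(r_j-1)$. One update therefore changes $\mathcal V$ by at most

$$h\sum_j\lambda_j(r_j-1)(|\beta_j|-|\beta_j^\dagger|)\le h\sum_j\lambda_j(z_j-z_j^\dagger)(\beta_j-\beta_j^\dagger)\le-h(1-\sin\theta)\|\beta-\beta^\dagger\|_H^2.$$

The first inequality uses $|z_j|=r_j$, $|z_j^\dagger|\le1$, and $z_j^\dagger\beta_j^\dagger=|\beta_j^\dagger|$. The second is (5). The squared errors are thus summable. ∎

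*Proof of Proposition 2.* Let $\beta\in[0,1]^3$. Put $u_j=(\epsilon+\beta_j)/(1+\epsilon)$, so that $\beta_j\le u_j\le\min(1,\beta_j+\epsilon)$. Put $\varsigma(u)=3u/(1+2u)$ and $s_j=\varsigma(u_j)\in(0,1]$. The iteration is

$$\beta_j^+=s_j(1-\beta_{j+1}^+)=\frac{s_j(1-s_{j+1}+s_{j+1}s_{j+2})}{1+s_1s_2s_3},$$

so the cube is invariant.

Suppose that $\beta\in W_1$. If $\beta_2^+\le1/6$, then $\beta_1^+\ge.9\times5/6=3/4$ and $\beta_3^+\le12\epsilon/4=3\epsilon$, so $\beta^+\in W_1$. In any case, $\beta_2^+\ge s_2(1-12\epsilon)\ge2u_2\ge2\beta_2$, and $u_2>0$. The orbit must therefore leave $W_1$, and it does so with $\beta_2>1/6$.

Call the exit time $k=1$, and put $y=1-\beta_2$. At that time, $y$ and $\beta_1$ are at most $5/6$. Because $\beta_3^+\le3(\beta_3+\epsilon)$, we have $\beta_3^{(k)}\le4.5\times3^k\epsilon$. Moreover,

$$y^+\le\frac y{3-2y}+\beta_3^+,\qquad\beta_1^+\le\varsigma(\beta_1+\epsilon)\,y^+.$$

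The right sides are increasing in their arguments. Applying the inequalities repeatedly, with upward rounding, gives Table 1.

**Table 1.** Upper bounds after the orbit leaves $W_1$

| $k$ | $1-\beta_2^{(k)}$ | $\beta_1^{(k)}$ |
|---|---|---|
| 1 | .834 | .834 |
| 2 | .627 | .589 |
| 3 | .360 | .293 |
| 4 | .159 | .089 |
| 5 | .061 | .014 |
| 6 | .025 | $1.03\times10^{-3}$ |
| 7 | .019 | $5.9\times10^{-5}$ |
| 8 | .036 | $6.5\times10^{-6}$ |
| 9 | .101 | $2.3\times10^{-6}$ |

At $k=9$, we have $\beta_2\ge.899$, $\beta_3\le.089$, and $\beta_1\le3\epsilon$, so the orbit is in $W_2$. Cyclic symmetry completes the proof. ∎
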